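# Control approach to the capacity region of Gaussian networks with common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian networks of three or more nodes in which the noise at every node is a stably invertible filtering of one common process. A *link* is a nonzero gain from an active node that, after noise normalization, differs from the other gains leaving that node. For memoryless full-duplex networks whose links form a strongly connected graph, we prove that the cut-set bound is the capacity region, for any unicast and multicast traffic and all positive powers. For finite dimensional networks with intersymbol interference and colored noise, we determine the capacity region when the destinations do not transmit and can be reached from their sources along links. It is described by one Bode-type integral per destination, with a single Youla parameter, and convex programs approximate it with an explicit gap. Both regions are also the limits of the capacity region as additional receiver noise vanishes.

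## I. Introduction

A discrete-time network has $K\ge3$ nodes. At time $t=1,2,\dots$, node $j$ sends a real vector $X_j(t)$ and observes $Y_j(t)\in\mathbb R^r$, where
$$Y_j=\sum_i\mathbb F_{ji}X_i+\mathbb H_jW+\varepsilon N_j. \tag{1}$$
Here $W$ is a two-sided i.i.d. $\mathcal N(0,I_r)$ process. The process $(N_1,\dots,N_K)$ is i.i.d. in time, centered Gaussian with arbitrary covariance, and independent of $W$.

We write $z$ for the unit delay. A filter is *stable* if it is real rational with no pole in $|z|\le1$. The symbol $\int$ denotes the average over the unit circle, and logarithms are to base 2.

**Assumption 1 (common noise).** The filters $\mathbb F_{ji}$, $\mathbb H_j$ and $\mathbb H_j^{-1}$ are stable.

For $r=1$, this models a network limited by one external interferer, with thermal noise of level $\varepsilon$. Output feedback from node $j$ to node $i$ is the special case $Y_i=Y_j$. The network is *memoryless* if all filters are constant.

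Each node applies $\mathbb H_j^{-1}$ from time 1 onward, which loses no information. Keeping the name $Y_j$ for the result, we obtain
$$Y_j=G_jX+W+e_j,\qquad G_{ji}=\mathbb H_j^{-1}\mathbb F_{ji}, \tag{2}$$
where $X$ stacks the inputs and $G_j=[G_{j1},\dots,G_{jK}]$. The residual $e=(e_j)$ is filtered thermal noise plus a decaying transient. It is independent of $W(1),W(2),\dots$. Moreover, $n^{-1}\sum_{t\le n}|e(t)|^2\to\kappa^2$ almost surely and in mean, with $\kappa$ proportional to $\varepsilon$.

There are finitely many independent uniform messages. Message $m$ has a rate $R_m$, a source node, and a nonempty set of other nodes as destinations. The input $X_j(t)$ depends on the messages originating at $j$ and on $Y_j^{t-1}$, and its expected average power is at most $P_j$. A node with $P_j=0$ is *silent*, and its input is deleted from $X$. Each destination decodes from its observations and its own messages.

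The capacity region $\mathcal C_\varepsilon$ is the closure of the set of rate vectors achievable with vanishing error probability. We write $R_j^{\rm in}$ for the total rate of the messages that node $j$ must decode.

For $i\ne j$, we call $i\to j$ a **link** if
$$P_i>0,\qquad G_{ji}\ne0,\qquad G_{ji}\ne G_{ki}\ \text{ for all }k\notin\{i,j\}.$$
On any fixed topology, for almost every choice of gains, every edge leaving a non-silent node is a link.

For a single scalar channel with feedback, Kim [4] showed that
$$C_{fb}=\sup\ \tfrac12\int\log\big(|1+GQ|^2+|G|^2S_V\big), \tag{3}$$
where $Q$ is strictly causal, $S_V\ge0$ and $\int(|Q|^2+S_V)\le P$. Li and Elia [1] identified the filter in (3) with a Youla parameter, and the rate of their codes with the non-minimum phase zeros of the sensitivity function.

We use such a zero for a different purpose. In a bounded number of channel uses, it lets a node shift the noise seen by one chosen node, to arbitrary precision. No single node learns anything from this operation. Repeating it, however, gives the nodes all the correlation they need to cooperate. This leads to two results.

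1. In a memoryless network with a strongly connected link graph, the cut-set bound is achievable for arbitrary traffic. Only the cuts around single destinations matter (Theorem 1).
2. In a network with memory whose destinations are silent and reachable along links, every destination attains its own version of (3) simultaneously, with a shared $Q$ (Theorem 2).

### A. Related Work

On the information theory side, (3) builds on the block formula of Cover and Pombra [3]. The removal of $S_V$ from (3) is examined in [5], [6]; we keep this term.

The cut-set bound [7] is generally not tight when the noises are independent, even for the scalar Gaussian relay channel [8]. A recent preprint reports that Gaussian network capacity is uncomputable in general [9]. With fully correlated noise, exact results are known for some small networks with digital links, including primitive relay channels [10], [12] and broadcast channels with conferencing decoders [11]. The scheme in [12] reads data from the fine digits of a noisy observation, as we do.

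The closest work is that of Gastpar, Lapidoth, Steinberg and Wigger [13] on memoryless single-hop channels with feedback. For fully correlated noise, they find the high-power asymptote of the two-user broadcast sum capacity. They also obtain full prelog for $K$-user broadcast and two-user interference channels. The linear step of our Lemma 1 is a Youla form of their successive noise cancellation. Our results are exact at finite power and allow multiple hops and general traffic, together with either transmitting destinations or memory.

On the control side, Elia [14] connected feedback coding with the Bode integral. Li and Elia [1], [2] developed this connection into a method for computing (3). State-space convex programs appear in [15], [16], and LQG broadcast codes with correlated noise in [17].

We also borrow from secure computation and the theory of non-signaling boxes. Computing on additive shares follows [18], [19]. The induction on alphabet size in Lemma 2 adapts a two-party idea of Forster and Wolf [20]. The code in Section IV-B is modeled on non-signaling codes [21], and Section IV-C uses receiver side information as in [22].

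## II. Feedback Control Interpretation of Common Noise

In this section $e=0$. The network is *at rest* if past inputs have no further effect on $GX$.

An ideal **pad transfer** of $s\in\{0,1\}^B$ from node $i$ to node $j$ is the following operation. A fresh uniform string $T$ is drawn. Node $j$ obtains $T\oplus s$, and every other node, including $i$, obtains $T$.

**Lemma 1.** Suppose that a directed path of links leads from $i$ to $j$, and let $\delta>0$. For every $B$ there is a protocol, started at rest, with the following properties.

- For every $s$, its outputs are within $\delta$ in total variation of a pad transfer.
- For arbitrary observations, it ends at rest, and its duration and energy are bounded independently of $B$.
- For almost every $W$, its outputs are unchanged by sufficiently small changes of $(W,e)$.

*Proof.* First let $i\to j$ be a link. Only node $i$ transmits. Let $D$ be a common denominator of all entries of the $G_{ki}$. Choose a unit vector $f$ and a vector $g$ such that the polynomials $\Gamma_k=f'G_{ki}gD$ satisfy $\Gamma_j\ne0$ and $\Gamma_j\ne\Gamma_k$ for $k\notin\{i,j\}$. Generic vectors have this property.

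With a scalar signal $U$ and $X_i=gDU$, we have
$$f'Y_k=\Gamma_kU+w,\qquad w=f'W.$$
Node $i$ recovers $w$ causally from its own observation. It can therefore use $U=qw+\theta b$, where $q$ is a strictly causal filter, $b$ is a fixed sequence and $\theta\in[0,1]$. Node $k$ inverts its sensitivity function over the finite horizon and obtains
$$(1+\Gamma_kq)^{-1}f'Y_k=w+\theta\Lambda_kb,\qquad \Lambda_k=\frac{\Gamma_k}{1+\Gamma_kq}.$$

Pick $a\in(0,1)$ with $\Gamma_j(a)\neq0$ and $\Gamma_j(a)\ne\Gamma_k(a)$ for all $k\notin\{i,j\}$. Set
$$q(z)=-\frac{z}{a\Gamma_j(a)}.$$
Then $1+\Gamma_jq$ vanishes at $a$, so $\Lambda_j$ has a pole there. No $\Lambda_k$ with $k\notin\{i,j\}$ has a pole at $a$. Hence $\Lambda_j$ lies outside their linear span, and this remains true after truncation to the first $\ell$ Taylor coefficients for some $\ell$.

We can thus choose $b(1),\dots,b(\ell)$ so that $(\Lambda_jb)(\ell)=1$ and $(\Lambda_kb)(\ell)=0$ for these $k$. At time $\ell$, node $j$ knows $\omega+\theta$ and every other node knows $\omega$, where $\omega=w(\ell)$.

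Take a large even integer $\beta$ and put $\theta=\sum_{c=1}^Bs_c\beta^{-c}$. A node holding the value $y$ outputs the bits $\lfloor\beta^cy\rfloor\bmod2$ for $c=1,\dots,B$.

As $\beta\to\infty$, the vector $(\beta^c\omega\bmod2)_{c\le B}$ converges in law to the uniform distribution on $[0,2)^B$. Indeed, its Fourier coefficient at a nonzero integer vector $(k_c)$ is $\exp(-\pi^2(\sum_ck_c\beta^c)^2/2)$, which tends to zero. Also, $\beta^c\theta$ is the sum of an even integer, $s_c$, and a remainder in $[0,1/(\beta-1)]$. The string $T$ read from $\omega$ is therefore asymptotically uniform, and node $j$ reads $T\oplus s$ with probability tending to one.

Clip $U$ at a level that is reached with probability below $\delta/2$ for every $\theta\in[0,1]$. This level does not depend on $B$. Set $U=0$ after time $\ell$. Since $D$ and $G_{ki}D$ are polynomials, the network returns to rest in a fixed time. Each value $y$ is continuous in $(W,e)$, and at $e=0$ it equals $w(\ell)$ plus a function of earlier noise. Almost surely, then, no floor is evaluated at an integer. This proves the three properties for a link.

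Now take a simple path $i=i_0\to\dots\to i_p=j$. Node $i_0$ transfers $s$ to $i_1$, and each later node transfers the string it has received. Node $j$ finally receives $s\oplus T_1\oplus\dots\oplus T_p$. It has already obtained $T_1,\dots,T_{p-1}$ and removes them. Every other node holds $T_p$. Using accuracy $\delta/p$ on each link completes the proof. ∎

### A. Feasible Correlations

Pad transfers tell a single node nothing about the data of the others. The next lemma shows that they can generate any joint law whose individual outputs are uninformative.

**Lemma 2.** Suppose that ideal pad transfers are available between all ordered pairs of nodes. Node $j$ holds data $v_j$ from a finite set. Let $p(\cdot\mid v)$ be laws on a product of $K$ finite sets whose one-coordinate marginals do not depend on $v$. For each $\delta>0$, there is a fixed finite schedule of one-bit transfers and local operations that gives each node one coordinate, with joint law within $\delta$ of $p(\cdot\mid v)$ in total variation for every $v$.

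*Proof.* **Step 1: shifts.** Call a bit *shared* if it is the XOR of bits held by the individual nodes. An XOR of shared bits is shared.

Suppose that node $i$ holds $a$ and node $k\ne i$ holds $b$. Let $i$ transfer $a$ to $k$ with pad $T$, and let $k$ transfer $b$ to $i$ with pad $T'$. Then
$$ab=(T\oplus a)\,b\ \oplus\ T\,(T'\oplus b)\ \oplus\ TT'.$$
The first term is known to $k$, the second to $i$, and the third to any third node. By distributivity, products of shared bits can be shared. Every Boolean function is a polynomial over $\mathbb F_2$, so every Boolean function of $v$ can be shared.

Given Boolean functions $s_j(v)$, share them as $s_j=\bigoplus_is_{ji}$. Every node $i\ne j$ transfers $s_{ji}$ to $j$. Node $j$ then takes the XOR of $s_{jj}$ and its outputs from all these $K(K-1)$ transfers. It obtains $T\oplus s_j(v)$, where the fresh uniform bit $T$ is the same for all nodes.

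**Step 2: permutations.** Let $\pi_j$ be permutations of $[d]=\{1,\dots,d\}$ that depend arbitrarily on the data. We claim that the law of $(\pi_j(\xi))_j$, with $\xi$ uniform on $[d]$, can be generated to any accuracy. Step 1 is the case $d=2$. Let $d\ge3$ and assume the claim for $d-1$.

Node $j$ keeps a state $u_j\in[d]$, initially 1. For the analysis, put $w_j=\pi_j^{-1}(u_j)$. Let $\iota_u:[d-1]\to[d]\setminus\{u\}$ be the increasing bijection. Let $\tau_j$ exchange $w_1$ and $w_j$, and be the identity if they are equal. Then
$$\sigma_j=\iota_{u_j}^{-1}\circ\pi_j\circ\tau_j\circ\iota_{w_1}$$
is a permutation of $[d-1]$ that depends on the enlarged data $(v,u)$.

In one round, the nodes use the induction hypothesis to generate $(\sigma_j(\xi'))_j$ with $\xi'$ uniform on $[d-1]$. Node $j$ then replaces $u_j$ by $\iota_{u_j}(\sigma_j(\xi'))$.

If the round is exact, each $w_j$ becomes $\tau_j(w')$, where $w'$ is uniform on $[d]\setminus\{w_1\}$. A coordinate equal to $w_1$ stays equal to it. Any other coordinate becomes equal to it unless $w'=w_j$, an event of probability at most $1/2$. Meanwhile $w_1$ performs the random walk on the complete graph with $d\ge3$ vertices, whose law converges to uniform.

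After enough exact rounds, $(w_j)_j$ is therefore close in law to $(\xi,\dots,\xi)$. Fix this number of rounds, and then make each round sufficiently accurate. The claim follows.

**Step 3: general laws.** For large $d$ and each $v$, choose a map $\phi^v=(\phi^v_j)_j$ on $[d]$ such that the law of $\phi^v(\xi)$ is within $\eta$ of $p(\cdot\mid v)$. Fix $v^0$. The laws of $\phi_j^v(\xi)$ and $\phi_j^{v^0}(\xi)$ are within $2\eta$. Hence there is a permutation $\pi_j^v$ with $\phi_j^{v^0}\circ\pi_j^v=\phi_j^v$ at all but $2\eta d$ points.

Apply Step 2 to these permutations with accuracy $\eta$, and let node $j$ apply $\phi_j^{v^0}$ to its output. The total error is at most $(2K+2)\eta$. ∎

## III. Upper Bounds on Capacity

### A. Characterization of the Capacity Region

For a memoryless network, let $\mathcal R_{\rm cut}$ be the closure of the set of nonnegative rate vectors satisfying
$$R_j^{\rm in}\le I_j(\Sigma):=\tfrac12\log\det\big(I+\operatorname{Cov}(G_jX\mid X_j)\big)\quad\text{for all }j, \tag{4}$$
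for some $X\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma_{ii}\le P_i$ for all $i$.

**Theorem 1 (main result).** Under Assumption 1, suppose that the network is memoryless and its link graph is strongly connected. Then $\mathcal C_0=\mathcal R_{\rm cut}$ for every set of messages. Moreover, $\mathcal C_\varepsilon\to\mathcal R_{\rm cut}$ in Hausdorff distance as $\varepsilon\to0$.

The inequalities (4) are among the cut-set inequalities, so the full cut-set bound is tight at $\varepsilon=0$.

For a network with memory, call a pair $(Q,S_X)$ *feasible* if $Q$ is stable, $Q(0)=0$, $S_X$ is a real rational spectral density without poles on the circle, and
$$S_X\succeq QQ^*,\qquad\int\operatorname{tr}(S_X)_{ii}\le P_i\quad\text{for all }i.$$
Define
$$S_j=I+G_jQ+(G_jQ)^*+G_jS_XG_j^*,\qquad J_j(Q,S_X)=\tfrac12\int\log\det S_j. \tag{5}$$
Since $S_j\succeq(I+G_jQ)(I+G_jQ)^*$, Jensen's formula gives $J_j\ge0$. Let $\mathcal R_{\rm Y}$ be the closure of the set of nonnegative rate vectors for which some feasible pair satisfies $R_j^{\rm in}\le J_j$ for all $j$.

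**Theorem 2.** Under Assumption 1, suppose that every destination is silent. Suppose also that a directed path of links leads from the source of each message to each of its destinations. Then $\mathcal C_0=\mathcal R_{\rm Y}$, and $\mathcal C_\varepsilon\to\mathcal R_{\rm Y}$ in Hausdorff distance as $\varepsilon\to0$.

We prove the converses now and achievability in Section IV.

### B. Upper Bounds

**Lemma 3.** Let $(Q,S_X)$ be feasible, let $k>0$, and put $\alpha=(1+k^{2/3})^{-1}$. Then $(\alpha Q,\alpha S_X)$ is feasible. For every scalar function $\rho\ge0$ with $\int\rho\le k^2$,
$$\tfrac12\int\log\det\Big(\frac{S_j}{\alpha}+\frac{\rho I}{1-\alpha}\Big)\le J_j(\alpha Q,\alpha S_X)+\Delta(k),$$
where $\Delta(k)=\frac{3r}{2}\log(1+k^{2/3})$.

*Proof.* Feasibility follows from $\alpha\ge\alpha^2$. The scaled pair has output spectrum $S'=\alpha S_j+(1-\alpha)I$. The matrix on the left is at most $(\alpha^{-2}+\rho(1-\alpha)^{-2})S'$. Now apply Jensen's inequality and the identity $\alpha^{-2}+k^2(1-\alpha)^{-2}=(1+k^{2/3})^3$. ∎

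Consider a reliable sequence of codes of length $n$. Given all messages and $e$, each $Y_j(t)$ equals $W(t)$ plus a function of $W^{t-1}$. The corresponding conditional entropy of $Y_j^n$ is therefore $h(W^n)$. Writing $M_j$ for the messages originating at $j$, Fano's inequality gives
$$nR_j^{\rm in}\le h(Y_j^n\mid M_j)-h(W^n)+o(n). \tag{6}$$

*Converse for Theorem 1.* Let $\Sigma=n^{-1}\sum_tE[X(t)X(t)']$, and let $C_j$ be the regression matrix of $G_jX$ on $X_j$ under $\mathcal N(0,\Sigma)$. Since $X_j(t)$ is determined by $(M_j,Y_j^{t-1})$,
$$h(Y_j^n\mid M_j)\le\sum_th\big(Y_j(t)-C_jX_j(t)\big).$$
In a memoryless network, $X(t)$, $W(t)$ and $e(t)$ are independent. The Gaussian entropy bound and concavity of $\log\det$ turn (6) into
$$R_j^{\rm in}\le I_j(\Sigma)+\tfrac r2\log(1+\kappa^2)+o(1). \tag{7}$$

*Converse for Theorem 2.* Write $\hat X=\sum_{t=1}^nX(t)z^t$, and define $\hat W$ and $\hat e_j$ in the same way. Put
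$$Q=\tfrac1nE[\hat X\hat W^*],\qquad S_X=\tfrac1nE[\hat X\hat X^*].$$
The input $X(t)$ is independent of $W(s)$ for $s\ge t$, so $Q$ is a polynomial with $Q(0)=0$. Since $n^{-1}E[\hat W\hat W^*]=I$, a Schur complement gives $S_X\succeq QQ^*$. The pair is thus feasible.

Fix $k>\kappa$ and take $\alpha$ from Lemma 3. Let $\rho$ be $n^{-1}E|\hat e_j|^2$ plus a small positive constant, so that $\int\rho\le k^2$ for large $n$. The first $n$ coefficients of $\hat Y=G_j\hat X+\hat W+\hat e_j$ are $Y_j^n$, and
$$\tfrac1nE[\hat Y\hat Y^*]\preceq\bar S:=\frac{S_j}{\alpha}+\frac{\rho I}{1-\alpha}.$$

We use the spectral factorization theorem [23]: a real rational density $S$ that is finite and positive definite on the circle equals $\gamma\gamma^*$, where $\gamma$ and $\gamma^{-1}$ are stable and $\log|\det\gamma(0)|=\frac12\int\log\det S$.

Factor $\bar S$ in this way. By Parseval's identity, the first $n$ samples of $\gamma^{-1}Y_j$ have total second moment at most $nr$. Their entropy is therefore at most $h(W^n)$, and
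$$h(Y_j^n)-h(W^n)\le n\log|\det\gamma(0)|.$$
By (6) and Lemma 3,
$$R_j^{\rm in}\le J_j(\alpha Q,\alpha S_X)+\Delta(k)+o(1). \tag{8}$$

In (7) the same $\Sigma$ serves all $j$, and in (8) the same pair does. Reducing each $R_m$ by the error term, but not below zero, gives a point of the claimed region. Letting $n\to\infty$ and $k\downarrow\kappa$ proves both outer bounds, at $\varepsilon=0$ and in the limit $\varepsilon\to0$. ∎

### C. Computing $\mathcal R_{\rm Y}$

Restrict $Q$ and $S_X$ to trigonometric polynomials of degree at most $h$. The feasible set is then finite dimensional and convex, and each $J_j$ is concave on it. Let $L>0$ be a common Lipschitz constant of the $G_j$ on the circle, in operator norm.

**Corollary 1.** For every feasible pair there is a feasible pair of degree at most $h$ that lowers each $J_j$ by at most $\Delta(k_h)=O(h^{-2/3})$, where
$$k_h=\frac{\pi L\sqrt{\sum_iP_i}}{h+2}.$$

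*Proof.* Let $p$ be the Fejér–Korovkin kernel, proportional to $\big|\sum_{l=0}^h\sin\frac{(l+1)\pi}{h+2}\,z^l\big|^2$ and normalized by $\int p=1$. It satisfies
$$\int|1-z|^2p=2-2\cos\frac\pi{h+2}\le\frac{\pi^2}{(h+2)^2}.$$
Convolving $\Phi=\begin{bmatrix}S_X&Q\\Q^*&I\end{bmatrix}\succeq0$ with $p$ gives a feasible pair of degree at most $h$. Denote its output spectra by $S_j^{(h)}$.

Take $\alpha$ from Lemma 3 with $k=k_h$, and put $a=[G_j,\ I]$. For $z,\zeta$ on the circle,
$$S_j(\zeta)\preceq\frac{a(z)\Phi(\zeta)a(z)^*}{\alpha}+\frac{L^2|z-\zeta|^2\operatorname{tr}S_X(\zeta)}{1-\alpha}I.$$
Averaging over $\zeta$ against the kernel gives $p*S_j\preceq S_j^{(h)}/\alpha+\rho I/(1-\alpha)$ with $\int\rho\le k_h^2$. By concavity, $\int\log\det S_j\le\int\log\det(p*S_j)$. Lemma 3 finishes the proof. ∎

## IV. Lower Bounds on Capacity

### A. Concatenation

A *block scheme* of length $n$ carries $B$ symbols of $b_m$ bits for each message $m$. For arbitrary observations, it uses energy at most $nP_j$ at node $j$ and leaves the network at rest.

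We call it *$\delta$-good* if the following holds at $e=0$, for every choice of symbols and every position $c\le B$. With probability at least $1-\delta$, all symbols in position $c$ are decoded correctly and remain so under all sufficiently small changes of $(W,e)$. Messages of rate zero are omitted from now on.

**Lemma 4.** If a $\delta$-good scheme exists, then the rates $\frac{Bb_m}{n}(1-7\delta-1/b_m)^+$ belong to $\mathcal C_\varepsilon$ for all sufficiently small $\varepsilon\ge0$.

*Proof.* There are finitely many symbol choices and positions. By continuity of measure, there is $\eta>0$ such that, for each of them, a set of $W^n$ of probability at least $1-2\delta$ gives correct decoding for every residual with $\sum_{t\le n}|e(t)|^2\le\eta^2$.

Repeat the scheme. The blocks of $W$ are independent. The limiting fraction of blocks whose residual violates the bound is at most $n\kappa^2/\eta^2$, which is below $\delta/2$ for small $\varepsilon$. With probability tending to one, at most a fraction $3\delta$ of positions is wrong.

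Protect each message by a code of relative distance $7\delta$ over an alphabet of size $2^{b_m}$. The Gilbert–Varshamov bound provides such codes with asymptotic rate at least $1-7\delta-1/b_m$. ∎

### B. Memoryless Networks

We have $I_j(\alpha\Sigma)\ge\alpha I_j(\Sigma)$ for $\alpha\in(0,1)$. By scaling, it suffices to treat the case in which $\operatorname{tr}\Sigma_{jj}<P_j'<P_j$ for some numbers $P'_j$, and $R_j^{\rm in}<I_j(\Sigma)$ at every destination.

Let $b_m=\lfloor n_0R_m\rfloor$, and let $\mu_j$ be the tuple of symbols that node $j$ must decode.

1) *Ideal code.* Draw $X^{n_0}$ i.i.d. from $\mathcal N(0,\Sigma)$. Give node $j$ its own input $X_j^{n_0}$ and a list indexed by the possible values of $\mu_j$. The entry at the true index is $(G_jX)^{n_0}$. The other entries are drawn independently from the conditional law of $(G_jX)^{n_0}$ given $X_j^{n_0}$.

Conditionally on $X_j^{n_0}$, all entries are i.i.d. Hence *the law of what node $j$ is given does not depend on the symbols*.

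Node $j$ sends $X_j^{n_0}$ and selects the entry nearest to $Y_j^{n_0}$, with ties counted as errors. After the conditional mean is subtracted, this is a Gaussian random code of covariance $\operatorname{Cov}(G_jX\mid X_j)$ in unit white noise. Its error probability tends to zero as $n_0\to\infty$, and so does the probability that $|X_j^{n_0}|^2\ge n_0P_j'$. Fix $n_0$ so that the total failure probability is below $\delta/2$.

2) *Quantization.* Round everything given to a node toward zero on a finite grid. Replace its input by zero if it exceeds the energy $n_0P_j'$. Success is defined by strict inequalities, so a sufficiently large and fine grid keeps the failure probability below $\delta$. The marginals remain independent of the symbols.

3) *Generation.* Apply Lemma 2 with the outgoing symbols as data. It generates the quantized inputs and lists, within $\delta$, using some finite number $\nu$ of one-bit transfers.

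4) *Parallel execution.* Run $B$ copies of this generation together. They need $\nu$ transfers of $B$ bits each. The link graph is strongly connected, so Lemma 1 implements each of these within $\delta/\nu$. The total time and energy are bounded independently of $B$. Then send the $B$ codewords in succession.

For large $B$, the power constraints hold, the scheme is $3\delta$-good, and its rates approach $b_m/n_0$.

### C. Networks with Memory

Replace a feasible pair by $(\alpha Q,\alpha S_X+\eta I)$, with $\alpha<1$ close to 1 and $\eta>0$ small. This lowers each $J_j$ by at most $\frac r2\log(1/\alpha)$. We may therefore assume that $S_X-QQ^*$ and all $S_j$ are positive definite on the circle, and that the powers are below some $P_i'<P_i$. Factor
$$S_X-QQ^*=FF^*$$
with $F$ and $F^{-1}$ stable. Take rates with $R_j^{\rm in}<J_j$ at every destination. Use $B=1$ and $b_m=\lfloor nR_m\rfloor$.

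1) *Pads.* Each source transfers its symbols to their destinations by Lemma 1, with total error at most $\delta$. Destination $j$ then holds $T_j\oplus\mu_j$, and every other node holds $T_j$. Destinations are silent, so every transmitting node knows all of $T=(T_j)_j$. Destination $j$ needs only $T_j$.

2) *Youla loop.* Draw a codebook of independent standard Gaussian sequences $U(\tau)$, indexed by the possible values of $T$. For $n$ steps, the nodes send
$$X=QW+FU(T),$$
with all filters started from zero. Each transmitting node can compute the whole vector $X$ recursively, because $Q$ is strictly causal and $W(t)=Y_i(t)-(G_iX)(t)$.

3) *Decoding.* Destination $j$ observes
$$Y_j=(I+G_jQ)W+G_jFU(T).$$
It knows all pads except $T_j$, which it decodes by maximum likelihood, with ties counted as errors. This gives it $\mu_j$.

To compute the rate, let $[A]_n$ denote the block lower triangular Toeplitz matrix of a causal filter $A$. Put $E=[I+G_jQ,\ G_jF]$, so that $EE^*=S_j$. Since $\det[I+G_jQ]_n=1$,
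$$I(U^n;Y_j^n)=\tfrac12\log\det\big([E]_n[E]_n'\big).$$

Factor $S_j=\gamma\gamma^*$ and set $\Xi=\gamma^{-1}E$. Then $\Xi\Xi^*=I$, and $\Xi$ has the stable right inverse $\begin{bmatrix}I\\-F^{-1}Q\end{bmatrix}\gamma$. Consequently, $\Pi_n=[\Xi]_n[\Xi]_n'$ satisfies $cI\preceq\Pi_n\preceq I$ for some $c>0$ independent of $n$. The impulse response $(\Xi_l)$ decays exponentially, so
$$\operatorname{tr}(I-\Pi_n)=\sum_{t=1}^n\sum_{l\ge t}\|\Xi_l\|_{\rm F}^2=O(1).$$
Thus $\log\det\Pi_n=O(1)$, and
$$I(U^n;Y_j^n)=n\log|\det\gamma(0)|+O(1)=nJ_j+O(1).$$

In canonical coordinates, the information density of this Gaussian pair is a sum of at most $nr$ independent terms of uniformly bounded variance. Chebyshev's inequality and the random coding union bound show that the decoding error tends to zero.

4) *Power and termination.* The ideal input is Gaussian, and its covariance operator is bounded uniformly in $n$. With probability tending to one, all amplitudes stay below $n^{1/4}$ and the energy of node $i$ stays below $nP_i'$. A node about to violate either limit stops transmitting, and we count this as an error.

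After step $n$, each transmitting node drives the state of a minimal realization of its outgoing filters to zero. Stability bounds this state by $O(n^{1/4})$. By controllability, termination takes a fixed time and energy $O(\sqrt n)$.

For large $n$, fix a codebook whose failure probability under uniform $T$ is at most $\delta$. With ideal pads, the data phase does not depend on the symbols. The scheme is therefore $2\delta$-good. It meets the power constraints and has length $n+O(1)$.

*Completion of the proofs of Theorems 1 and 2.* By Lemma 4, every point of the claimed region is a limit of rate vectors, each of which lies in $\mathcal C_\varepsilon$ for all sufficiently small $\varepsilon\ge0$. This proves achievability at $\varepsilon=0$. The region is compact, so the approximation is uniform. Together with (7) and (8), this gives Hausdorff convergence. ∎

## V. Examples

In all examples, $r=1$ and $\varepsilon=0$.

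**Example 1.** Consider the directed ring $Y_j=X_{j-1}+W$, with all powers equal to $P$, and put $C=\frac12\log(1+P)$. Each node sends a message to its predecessor, which is $K-1$ hops downstream. By Theorem 1, every message can have rate $C$.

With independent unit noises, a common rate $R$ must satisfy $(K-1)R\le C$. To see this, give node 1 the noises of the other nodes. It decodes the message of node 2, simulates node 2, decodes the message of node 3, and so on. Common noise therefore increases the symmetric capacity by a factor of at least $K-1$.

**Example 2.** Take three nodes with $Y_j=aX_{j+1}+bX_{j+2}+W$, where $a\ne b$ are positive and all powers equal $P$. Suppose that every node is to receive the same total rate.

By concavity and cyclic symmetry, an optimal $\Sigma$ has full power and equal correlations $\varrho$. The conditional variance in (4) is
$$P\big(a^2+b^2+2ab\varrho-(a+b)^2\varrho^2\big).$$
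Maximizing over $\varrho$ gives the capacity per node,
$$\tfrac12\log\Big(1+P\Big(a^2+b^2+\frac{a^2b^2}{(a+b)^2}\Big)\Big).$$
The last term is a coherent gain obtained by all three nodes at once. Lemma 2 supplies the required input correlation.

**Example 3.** Let every node hear the noise $Z=(1+0.1z+0.5z^2)W$, the second example of [1]. Consider the relay chain
$$Y_1=Z,\qquad Y_j=g_jX_{j-1}+Z\quad(2\le j\le K),$$
with nonzero gains and positive powers at nodes $1,\dots,K-1$. Node 1 sends one message to the silent node $K$. Let $g_K=1$ and $P_{K-1}=10$.

Theorem 2 reduces to problem (3) for the last hop, whose value is computed in [1] as $1.9194$ bits per channel use. This is the capacity of the chain however weak the earlier hops are, although the destination feeds nothing back. The isolated last hop without feedback has capacity $\frac12\log11.26\approx1.7466$.

## VI. Conclusion

Under common noise, a short feedback loop performs pad transfers of any length at bounded cost. In memoryless networks with a strongly connected link graph, these transfers generate enough correlation to attain the cut-set bound for arbitrary traffic. In networks with memory and silent, reachable destinations, they reduce the capacity problem to a convex optimization over one Youla parameter and one input spectrum.

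The constructions use high precision, and we have not estimated how fast the achievable rates converge as $\varepsilon\to0$. We also leave open networks that have both memory and transmitting destinations, and networks with more noise sources than receive dimensions per node.
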